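# Rank-Based Gaussianization of Varying Coefficient Models With Independent Errors of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

The local rank estimator of Wang, Kai, and Li (2009) is asymptotically normal at each fixed point, with efficiency at least 88.96% relative to local least squares. This article extends the normal approximation from one estimator at one point to the whole dataset, in total variation and with the optimal variance. We assume that the errors are iid and independent of the covariates, that the coefficients are Hölder functions of a scalar index with exponent above 1/2, and that the design is of fixed dimension and locally nondegenerate. The error distribution $G$ is unknown and arbitrary. From ranks of residuals and auxiliary randomization we construct new responses whose joint law approaches that of the same model with normal errors. The intercept function is preserved up to a constant, and observations whose covariates exceed $(\log n)^2$ in norm are dropped. The normal variance is observed and converges to the inverse Fisher information of $G$. Hence every procedure for the normal model carries over with its asymptotic risk, for bounded losses. For iid designs, we also show that no smaller variance is attainable, even when $G$ is known, and that at exponent 1/2 no variance is attainable for Laplace errors.

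KEY WORDS: Asymptotic relative efficiency; Comparison of experiments; Fisher information; Rank; Varying coefficient model.

## 1. INTRODUCTION

Varying coefficient models allow regression slopes to be smooth functions of an index variable (Hastie and Tibshirani 1993). Much of their methodology is built on least squares, which is inefficient for nonnormal errors and can fail for heavy-tailed ones. Wang, Kai, and Li (2009), henceforth WKL, proposed a local Wilcoxon estimator. For an error density $g$ with finite Fisher information, their Theorem 3.2 gives a pointwise normal limit in which the error variance is replaced by $1/(12\tau^2)$, where $\tau=\int g^2$. Their Theorem 3.3 deduces that the asymptotic relative efficiency (ARE) against local least squares is at least 0.8896.

Later work lowered this variance to the inverse Fisher information, under smoothness conditions on the error density. Linton and Xiao (2007) did so for nonparametric regression, and Chen, Wang, and Yao (2015) for varying coefficient models. Young, Shah, and Samworth (2026) did so for local polynomial regression with errors whose law may depend on the covariates. Tu et al. (2026) studied rank regression with general, including optimal, scores in the linear model. Each of these results concerns a particular estimator. A confidence band, a test, or a data-driven bandwidth needs a further analysis.

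The theory of asymptotic equivalence treats all procedures at once (Brown and Low 1996; Nussbaum 1996). Two results of this kind are closest to ours. Grama and Nussbaum (2002) proved equivalence between equispaced regression and a Gaussian experiment at the Fisher information, for smoothness above 1/2. Their error density is known and satisfies further regularity conditions. Brown, Cai, and Zhou (2008) and Cai and Zhou (2009) handled unknown densities by taking medians in bins. The resulting noise level is $1/\{4g(0)^2\}$, whose efficiency is $2/\pi$ for normal errors and can be arbitrarily small.

We obtain the Fisher information without knowing, or assuming anything about, the error distribution. Suppose that the errors are iid and independent of a locally nondegenerate design, and that the coefficient functions have Hölder exponent above 1/2. Theorem 3.1 transforms the data into a sample that is close in total variation to one from the normal model, apart from an additive constant and the removal of extreme covariates. The variance of that model tends to the inverse Fisher information. The limit theorem of WKL follows, with this smaller variance, by applying least squares to the new sample. The same approximation holds simultaneously for all points, bandwidths, and nonlinear procedures. Theorem 3.4 shows, for iid designs, that neither the variance nor the exponent 1/2 can be improved. Unlike the result of Grama and Nussbaum, our reduction goes in one direction only and inflates the variance by a vanishing amount.

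Several ingredients are borrowed. Estimating scores on a small subsample goes back to Hájek (1962), and localizing by a pilot estimator is used as in Nussbaum (1996). Dyadic splitting into binomial experiments appears in Carter (2002) and Brown et al. (2004). Comparing experiments through the convex order of their scores is classical (Torgersen 1991). Lou, Bresler, and Pananjady (2024) also accept extra noise in order to turn known nonnormal location families into normal ones. Our contribution is a construction in which the extra noise is negligible and the unknown error law affects only a common constant and the observed variance.

Section 2 describes the transformation, Section 3 gives its properties, and Section 4 discusses its limitations. Regularity conditions and proofs are in the Appendix.

## 2. RANK TRANSFORMATION PROCEDURE

Consider the model
$$Y_i=a_0(U_i)+X_i^Ta(U_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$
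where $U_i$ is scalar, $X_i\in\mathbb R^p$, and the errors have distribution function $G$. Write $x_i=(1,X_i^T)^T$, $\alpha=(a_0,a^T)^T$, and $m_i=x_i^T\alpha(U_i)$. We study $\alpha$ on a compact interval, rescaled to $[0,1]$. Because $G$ is unrestricted, $a_0$ is identified only up to a constant.

The Fisher information is
$$\mathcal I(G)=\sup_{\psi\in C_c^1}\frac{(\int\psi'\,dG)^2}{\int\psi^2\,dG}\in(0,\infty],$$
where the supremum is over $\psi$ with a positive denominator. It equals $\int g'^2/g$ if $G$ has an absolutely continuous density $g$, and is infinite otherwise (Huber 1981, sec. 4.4). We set $1/\infty=0$.

Put $\lambda=\log n$ and $\ell=\exp(\sqrt\lambda)$. We retain the observations in
$$\mathcal S=\{i:U_i\in[0,1],\ \|X_i\|\le\lambda^2\}.$$
If $\|X_i\|$ has uniformly exponential tails, the second restriction removes nothing with probability tending to one. Let $N=|\mathcal S|$, $m=(m_i)_{i\in\mathcal S}$, and let $\bar m$ be the average of the entries of $m$.

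Divide $[0,1]$ into $\lceil\sqrt n/\ell\rceil$ equal *bins*, and each bin into $\lceil\sqrt n\rceil$ equal *blocks*. Block $j\ge1$ contains $N_j$ retained observations, with design matrix $\mathbf X_j$ (rows $x_i^T$) and $M_j=\mathbf X_j^T\mathbf X_j$. Its midpoint is $u_j$.

The procedure uses the following device, which converts signs into a normal variable with almost no loss of information. Here $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $\mathcal L$ denotes a law.

**Lemma 2.1.** *Let $\Lambda\ge1$ and let $r$ be an integer with $\zeta=(2+\Lambda^2/4)/\sqrt r<1/3$. Put $\kappa=1-3\zeta$. There is a Markov kernel $\mathsf K$, depending only on $(r,\Lambda)$, with the following property. Suppose that $B_1,\dots,B_r$ are independent $\pm1$ variables with means $t_i$, and that $s=\sum t_i^2\le\Lambda^{-2}$. If $Z$ is drawn from $\mathsf K(\sum B_i,\cdot)$, then*
$$H^2\Big\{\mathcal L(Z),\ \mathrm N\big(\kappa r^{-1/2}\textstyle\sum t_i,\,1\big)\Big\}\le18s^2+4e^{-\Lambda^2/4}.$$

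We take $\Lambda=\lambda$ and $r=\lceil\lambda^6\rceil$, so that $\kappa\to1$. We also put $\eta=\lambda^{-1/2}$ and choose $L$ with $\lambda^3\le2^L<2\lambda^3$. All auxiliary random draws below are independent.

*Step 1 (pilot fit).* Assign each $i\in\mathcal S$ to a training set $\mathcal T$ with probability $1/\lambda$. On each bin, let $\tilde\alpha$ be the constant vector $\theta$ minimizing $\sum\varrho(Y_i-x_i^T\theta)$ over the training observations in that bin, where $\varrho(t)=\sqrt{1+t^2}$. Put $\hat e_i=Y_i-x_i^T\tilde\alpha(U_i)$.

*Step 2 (ranks and scores).* Let $\Phi$ be the standard normal distribution function, and define
$$\hat G(y)=|\mathcal T|^{-1}\sum_{i\in\mathcal T}\Phi\{\lambda(y-\hat e_i)\},\qquad \hat g=\hat G',\qquad\gamma(w)=\hat g\{\hat G^{-1}(w)\},$$
with $\gamma(0)=\gamma(1)=0$. For $i\in\mathcal S\setminus\mathcal T$, the smoothed rank is $V_i=\hat G(\hat e_i+\xi_i/\lambda)$, where $\xi_i\sim\mathrm N(0,1)$.

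Let $\mathcal V$ be the set of dyadic intervals $v\subset(0,1]$ of length $|v|=2^{-l}$, $0\le l<L$. We call $l$ the level of $v$. If $v$ has endpoints $w_-,w_+$ and midpoint $w_0$, write $\Delta_vF=\{F(w_-)-2F(w_0)+F(w_+)\}/|v|$. Set
$$d_v=-\Delta_v\gamma,\qquad\hat{\mathcal I}=\sum_{v\in\mathcal V}|v|d_v^2,\qquad\hat\sigma^2=\frac1{(1-\eta)\kappa^2\hat{\mathcal I}}.$$

*Step 3 (from ranks to normal variables).* Partition $\mathbb R^p$ into cubes of side $1/\lambda$. For each $v\in\mathcal V$, block $j$, and cube, collect the nontraining observations in that block and cube with $V_i\in v$. Split them, in order of index, into groups of size $r$, and discard the remainder.

Give observation $i$ the sign $+1$ if $V_i$ is in the right half of $v$, and $-1$ otherwise. For each group $\Gamma$, apply $\mathsf K$ to the sum of its signs to obtain $Z_\Gamma$. Let $\bar x_\Gamma$ be the group mean of the $x_i$, and let $D_{vj}=r\sum_\Gamma\bar x_\Gamma\bar x_\Gamma^T$, summed over the groups belonging to $(v,j)$. If
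$$D_{vj}\succeq(1-\eta)|v|M_j, \tag{2}$$
put
$$T_{vj}=\kappa^{-1}\Big(D_{vj}^{-1}\sqrt r\sum_\Gamma\bar x_\Gamma Z_\Gamma+\xi_{vj}\Big),\qquad\xi_{vj}\sim\mathrm N\big(0,\ \{(1-\eta)|v|M_j\}^{-1}-D_{vj}^{-1}\big).$$
Otherwise put $T_{vj}=0$.

*Step 4 (new responses).* For each block, compute
$$\hat\theta_j=\tilde\alpha(u_j)+\hat{\mathcal I}^{-1}\sum_{v\in\mathcal V}|v|d_vT_{vj},\qquad Y_j^\circ=\mathbf X_j\hat\theta_j+\hat\sigma(\mathbf I-\mathbf X_jM_j^{-1}\mathbf X_j^T)\xi'_j,$$
where $\xi_j'\sim\mathrm N(0,\mathbf I_{N_j})$. Stack the $Y_j^\circ$ into a vector indexed by $\mathcal S$. Subtract its average and add one common $\mathrm N(0,\hat\sigma^2/N)$ variable to every entry. The result is $Y^*$.

If a step is undefined, we return $Y^*=0$ and $\hat\sigma=1$. The procedure does not use $G$, the smoothness of $\alpha$, or the law of the design.

## 3. THEORETICAL PROPERTIES

### 3.1 Large Sample Distributions

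The target is the normal varying coefficient model on the same design,
$$Y^*\sim\mathrm N(m-\bar m\mathbf 1,\ \sigma^2\mathbf I_N). \tag{3}$$
Let $\mathcal F$ be generated by the design, the set $\mathcal T$, and the training responses. The variance $\hat\sigma^2$ is $\mathcal F$-measurable.

**Theorem 3.1.** *Suppose that Conditions (C1)–(C3) in the Appendix hold, and regard the design as fixed. There are a constant $C$ and a sequence $\omega_n\to0$, depending only on $G$, $p$, and the constants in those conditions, such that the following holds for all large $n$. With probability at least $1-C/n$,*
$$d_{\rm TV}\Big\{\mathcal L(Y^*\mid\mathcal F),\ \mathrm N(m-\bar m\mathbf 1,\ \hat\sigma^2\mathbf I_N)\Big\}\le C(\log n)^Ce^{-\sqrt{\log n}} \tag{4}$$
*and*
$$|\hat\sigma^2-1/\mathcal I(G)|\le\omega_n. \tag{5}$$

No density, moment, or symmetry is required of $G$. The design may be deterministic or serially dependent. For iid designs, Condition (C3′) implies (C3) with probability tending to one.

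**Corollary 3.2.** *Assume (C1), (C2), and either (C3) or (C3′). Consider any procedure that takes the design, the responses, and $\sigma$ as input, and any loss with values in $[0,1]$. Let $R_n(\alpha,\sigma)$ be its risk in model (3), given the design. Applied to $(Y^*,\hat\sigma)$, the procedure has risk $E\,R_n(\alpha,\hat\sigma)+o(1)$, uniformly over procedures, losses, and $\alpha$ in the class of (C2).*

We now specialize to the setting of WKL. Let $\hat a(u_0)$ be the local linear least squares estimator computed from $(U_i,X_i,Y_i^*)_{i\in\mathcal S}$, with kernel $K$ and bandwidth $h$. Put $\mu_2=\int t^2K(t)\,dt$, $\nu_0=\int K^2$, and $\Sigma(u_0)=\operatorname{cov}(X\mid U=u_0)$, and let $f$ be the density of $U$.

**Theorem 3.3.** *Under (C1), (C2), (C3′), and (C4),*
$$\sqrt{nh}\Big[\hat a(u_0)-a(u_0)-\frac{\mu_2}2a''(u_0)h^2+o_p(h^2)\Big]\to\mathrm N\Big(0,\ \frac{\nu_0}{\mathcal I(G)f(u_0)}\Sigma^{-1}(u_0)\Big)$$
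*in distribution.*

This is the limit in Theorem 3.2 of WKL with $\mathcal I(G)$ in place of $12\tau^2$. Their requirement of finite Fisher information is removed, and $nh^2\to\infty$ is weakened to $nh\to\infty$. For smooth densities, this variance was already attained by Chen, Wang, and Yao (2015).

### 3.2 Asymptotic Relative Efficiency

Suppose that $a''(u_0)\ne0$ and $\mathcal I(G)<\infty$. At the optimal bandwidth, the asymptotic mean squared error is proportional to the $4/5$ power of the variance factor. The ARE of $\hat a(u_0)$ is therefore $\{\operatorname{var}(\epsilon)\mathcal I(G)\}^{4/5}$ against local least squares on the original data, and $\{\mathcal I(G)/(12\tau^2)\}^{4/5}$ against the local rank estimator.

Both quantities are at least one. This follows from the classical Cauchy–Schwarz bounds for $1=-\int(y-E\epsilon)g'(y)\,dy$ and $\tau=-\int(G-\tfrac12)g'$. Equality requires a normal and a logistic density, respectively. Table 1 gives examples, with $\infty$ when the variance or the information is infinite.

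*Table 1. ARE against local least squares*

| Error | Normal | Laplace | $t_3$ | Exponential | Lognormal | Cauchy |
|---|---|---|---|---|---|---|
| Local rank (WKL) | 0.96 | 1.38 | 1.67 | 2.41 | 4.93 | $\infty$ |
| $\hat a(u_0)$ | 1 | 1.74 | 1.74 | $\infty$ | 29.59 | $\infty$ |

### 3.3 Optimality of the Variance and of the Smoothness Condition

Call $\sigma^2>0$ *attainable* over a class of coefficient functions if the following holds. There are randomized maps from the data to a vector $Y^*\in\mathbb R^{\mathcal S}$ such that the joint law of the design and $Y^*$ is within $o(1)$ in total variation of its law under (3), uniformly over the class. The maps may depend on $G$. The Hölder class $\mathcal H(\beta,A)$ is defined in (C2).

**Theorem 3.4.** *Assume (C1) and (C3′), and let $A>0$.*

*(a) If $1/2<\beta\le1$, then every $\sigma^2>1/\mathcal I(G)$ is attainable over $\mathcal H(\beta,A)$, by maps that do not depend on $G$. No $\sigma^2<1/\mathcal I(G)$ is attainable.*

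*(b) If $0<\beta\le1/2$ and $G$ has density $e^{-|y|}/2$, then no $\sigma^2$ is attainable over $\mathcal H(\beta,A)$.*

The proof of (b) uses small bumps with random signs, in the spirit of Brown and Zhang (1998).

### 3.4 Standard Errors and Simultaneous Inference

No resampling is needed for standard errors, since a linear statistic $w^TY^*$ has variance $\hat\sigma^2\|w\|^2$ under the approximating law. Let $\{w_k\}$ be a countable family of nonzero weight vectors that depend only on the design and satisfy $w_k^T\mathbf 1=0$. An example is the family of local linear weights for the components of $a(u)$, over all rational $u$ and $h$ at which they are defined.

Let $c_\pi$ be the $\pi$-quantile of $\sup_k|w_k^T\xi|/\|w_k\|$, where $\xi\sim\mathrm N(0,\mathbf I_N)$ and $0<\pi<1$. Under the conditions of Corollary 3.2,
$$P\big\{|w_k^TY^*-w_k^Tm|\le c_\pi\hat\sigma\|w_k\|\ \text{for all }k\big\}\to\pi,$$
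because the probability is exactly $\pi$ in model (3). The targets $w_k^Tm$ are smoothed coefficients, so bias must be handled as it would be for normal errors.

## 4. PRACTICAL ISSUES AND LIMITATIONS

The powers of $\log n$ were chosen for the proofs, and we make no claim about moderate sample sizes. The procedure is randomized, and the universal kernel $\mathsf K$ comes from an existence theorem. Independence of errors and covariates is used throughout. Corollary 3.2 does not cover unbounded losses. We do not claim that the endpoint $\sigma^2=1/\mathcal I(G)$ is attainable, or that the original data can be simulated from the normal model.

## APPENDIX: PROOFS

### Regularity Conditions

**(C1)** The errors are iid with an arbitrary distribution function $G$, and are independent of the design. The dimension $p$ is fixed.

**(C2)** For some $\beta\in(1/2,1]$ and $A>0$, $\alpha$ belongs to the class $\mathcal H(\beta,A)$ of functions with $\|\alpha(u)-\alpha(u')\|\le A|u-u'|^\beta$ for $u,u'\in[0,1]$.

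**(C3)** For a constant $c_0>0$, every block satisfies $N_j\ge c_0\ell$ and $M_j\succeq c_0N_j\mathbf I$.

**(C3′)** The pairs $(U_i,X_i)$ are iid, and $U$ has a density $f$ bounded away from zero on $[0,1]$. For $u\in[0,1]$, the eigenvalues of $\Omega(u)=E(xx^T\mid U=u)$ are bounded away from zero, and the conditional laws of $\|X\|^2$ given $U=u$ are uniformly integrable.

**(C4)** The point $u_0$ lies in $(0,1)$, $f$ and $\Omega$ are continuous at $u_0$, and $\alpha$ is twice continuously differentiable near $u_0$. The kernel is a bounded symmetric density with bounded support. Also $h\to0$ and $nh\to\infty$.

To see that (C3′) implies (C3), let $p_j$ be the probability that an observation is retained in block $j$, and let $\Omega_j$ be the conditional mean of $xx^T$ given that event. For large $n$, uniform integrability gives $p_j\ge c\ell/n$ and $\Omega_j\succeq c\mathbf I$. By Bernstein's inequality, the entries of $M_j/(np_j)-\Omega_j$ are at most $\ell^{-1/3}$ in absolute value, except with probability $O\{\exp(-c\ell^{1/3}/\lambda^8)\}$. The upper left entry of $M_j$ is $N_j$, and there are at most $n$ blocks. Hence (C3) holds with probability tending to one.

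### Proof of Lemma 2.1

Let $S$ be a sum of $r$ independent fair signs. Tusnády's lemma (Bretagnolle and Massart 1989) gives a coupling with $Z\sim\mathrm N(0,1)$ such that $|S-\sqrt rZ|\le2+Z^2/4$. Put $S'=S/\sqrt r$ and $W=\kappa Z1(|Z|\le\Lambda)$. We claim that
$$E(W-y)_+\le E(S'-y)_+\qquad\text{for all }y. \tag{A.1}$$
Both variables are symmetric, so it suffices to take $0\le y<\kappa\Lambda$. On $\mathcal A=\{y/\kappa<Z\le\Lambda\}$ we have $S'\ge Z-\zeta$. Therefore
$$E(S'-y)_+-E(W-y)_+\ge E\{(Z-\zeta-\kappa Z)1_{\mathcal A}\}=\zeta P(\mathcal A)\{3E(Z\mid\mathcal A)-1\}.$$
Since $E(Z\mid\mathcal A)\ge E(Z\mid0<Z\le1)>0.45$, this proves (A.1).

By Strassen (1965), two variables with equal means that satisfy (A.1) have a coupling with $E(S'\mid W)=W$. In this new coupling, draw $Z$ from its conditional law given $W$, independently of $S'$ given $W$. Then $Z\sim\mathrm N(0,1)$ and $E(S'\mid Z)=W$. Define $\mathsf K$ to be the conditional law of $Z$ given $S$.

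Let $E_0$ denote expectation when the signs are fair and $Z$ is drawn from $\mathsf K$. The signs are exchangeable given $Z$, so $E_0(B_i\mid Z)=W/\sqrt r$. Put $\theta=\kappa r^{-1/2}\sum t_i$, so that $\theta^2\le s\le1$. When the signs have means $t_i$, the density of $Z$ with respect to $\mathrm N(0,1)$ is
$$p(Z)=E_0\Big\{\prod_i(1+t_iB_i)\Bigm|Z\Big\}=1+\theta Z1(|Z|\le\Lambda)+R_1(Z).$$
Distinct products of fair signs are orthonormal, so $E_0R_1^2\le e^s-1-s\le s^2$. The density of $\mathrm N(\theta,1)$ is
$$q(Z)=e^{\theta Z-\theta^2/2}=1+\theta Z+R_2(Z),\qquad E_0R_2^2=e^{\theta^2}-1-\theta^2\le s^2.$$

On $\{|Z|\le\Lambda\}$ we have $q\ge e^{-3/2}$ and $(\sqrt p-\sqrt q)^2\le(R_1-R_2)^2/q$. This set contributes at most $4e^{3/2}s^2\le18s^2$ to $H^2$. On its complement, use $(\sqrt p-\sqrt q)^2\le p+q$. Since $E_0p^2$ and $E_0q^2$ are at most $e$, the Cauchy–Schwarz inequality bounds the contribution by $2\sqrt e\,e^{-\Lambda^2/4}$. ∎

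### Preliminary Lemmas

Assume (C1)–(C3), with the design fixed and $n$ large. The function $c\mapsto E\varrho'(\epsilon-c)$ decreases continuously from $1$ to $-1$. Moving its root from the errors into $a_0$ changes neither the data, nor $\mathcal I(G)$, nor $m-\bar m\mathbf 1$. We may thus assume that $E\varrho'(\epsilon)=0$. Fix $R$ with $P(|\epsilon|\le R)\ge1/2$.

Write $\tilde O(y_n)$ for a quantity bounded by $C\lambda^Cy_n$, uniformly in all indices, where $C$ depends only on $p,\beta,A,c_0,R$. Every power of $\lambda$ is $o(\ell^c)$ for each $c>0$. Put $\rho=n^{-1/4}\ell^{-1/2}$. Bins have width at most $\ell/\sqrt n$, and blocks at most $\ell/n$. Because $\beta>1/2$,
$$(\ell/\sqrt n)^\beta=O(\rho),\qquad(\ell/n)^\beta=O(\rho^2),\qquad n\rho^4=\ell^{-2}. \tag{A.2}$$

We use Hoeffding's inequality in the following form. A sum of $k$ independent matrices of fixed size with $\tilde O(1)$ entries is within $\tilde O(\sqrt k)$ of its mean, except with probability $O(e^{-\lambda^2})$. This allows unions over polynomially many such events.

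Let $G_n=G*\mathrm N(0,\lambda^{-2})$, with density $g_n$. Then $g_n\le\lambda$ and $|g_n'|\le\lambda^2$.

**Lemma A.1.** *On an $\mathcal F$-measurable event $\mathcal E$ of probability $1-O(1/n)$:*

*(a) the training observations contribute at most $2M_j/\lambda$ to each $M_j$;*

*(b) $\sup_{u\in[0,1]}\|\tilde\alpha(u)-\alpha(u)\|=\tilde O(\rho)$;*

*(c) $\|\hat G-G_n\|_\infty+\|\hat g-g_n\|_\infty=\tilde O(\rho)$.*

*Proof.* By Hoeffding's inequality, in every block,
$$\sum_{i\in\mathcal T}x_ix_i^T=\frac{M_j}\lambda+\tilde O(\sqrt{N_j}),\qquad\sum_{i\in\mathcal T}x_ix_i^T1(|\epsilon_i|\le R)=\frac{P(|\epsilon|\le R)}\lambda M_j+\tilde O(\sqrt{N_j}).$$
By (C3), the remainders are negligible relative to the main terms. This gives (a), and also $|\mathcal T|\ge N/(2\lambda)\ge c_0n/(2\lambda)$.

Consider a bin with $k\ge c_0\ell\sqrt n$ retained observations, and let $\theta_0$ be the value of $\alpha$ at its midpoint. By (A.2), $m_i-x_i^T\theta_0=\tilde O(\rho)$ in this bin. The function $\varrho'$ is bounded and Lipschitz, and $E\varrho'(\epsilon)=0$. So the gradient of the pilot objective at $\theta_0$ is $\tilde O(\sqrt k+k\rho)=\tilde O(k\rho)$.

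For $\|\theta-\theta_0\|\le\lambda^{-3}$, every residual is within 1 of $\epsilon_i$. The Hessian there is at least
$$\varrho''(R+1)\sum_{i\in\mathcal T}x_ix_i^T1(|\epsilon_i|\le R)\succeq(ck/\lambda)\mathbf I,$$
where the sum is over the bin. By convexity, the minimizer is within $\tilde O(\rho)$ of $\theta_0$. This proves (b).

It follows that $\hat e_i-\epsilon_i=\tilde O(\rho)$. The functions $\Phi(\lambda\,\cdot)$ and $\lambda\Phi'(\lambda\,\cdot)$ have Lipschitz constants and total variations of order $\tilde O(1)$. Replacing $\hat e_i$ by $\epsilon_i$ therefore changes $\hat G$ and $\hat g$ by $\tilde O(\rho)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the training errors is uniformly within $\tilde O(n^{-1/2})$ of $G$, except with probability $O(1/n)$. Integration by parts gives (c). ∎

**Lemma A.2.** *We have $0<\hat{\mathcal I}\le\lambda^2$, and $\hat{\mathcal I}\to\mathcal I(G)$ uniformly on $\mathcal E$.*

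*Proof.* Let $q=\hat G^{-1}$ and $J=-\gamma'=-(\hat g'/\hat g)\circ q$. Convolution does not increase Fisher information, so $\int_0^1J^2=\mathcal I(\hat G)\le\lambda^2$. Also $\int_0^1J=0$.

Let a bar denote averaging over the $2^L$ dyadic cells of length $2^{-L}$. Let $h_v$ equal $-1$ on the left half of $v$, $+1$ on the right half, and 0 elsewhere. Then $\int Jh_v=|v|d_v$. Parseval's identity for the Haar system gives
$$\hat{\mathcal I}=\int_0^1\bar J^2=2^L\sum_{k=1}^{2^L}\{\hat g(q_k)-\hat g(q_{k-1})\}^2,\qquad q_k=q(k2^{-L}),$$
where $q_0=-\infty$ and $q_{2^L}=\infty$. Thus $0<\hat{\mathcal I}\le\lambda^2$. By Lemma A.1(c) and the Cauchy–Schwarz inequality on each cell,
$$\hat{\mathcal I}=\sum_k\frac{\{g_n(q_k)-g_n(q_{k-1})\}^2}{G_n(q_k)-G_n(q_{k-1})}+\tilde O(\rho)\le\mathcal I(G_n)+\tilde O(\rho)\le\mathcal I(G)+\tilde O(\rho).$$

For the lower bound, fix $\psi\in C_c^1$ with total variation $\upsilon$, and put $\Psi=\psi\circ q$. The oscillations of $\Psi$ over the cells sum to at most $\upsilon$, so $\|\Psi-\bar\Psi\|_2\le2^{-L/2}\upsilon$. Integration by parts gives
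$$\Big|\int\psi'd\hat G\Big|=\Big|\int\Psi\bar J+\int(\Psi-\bar\Psi)J\Big|\le\hat{\mathcal I}^{1/2}\Big(\int\psi^2d\hat G\Big)^{1/2}+\upsilon\lambda^{-1/2}.$$
Along any sequence of outcomes in $\mathcal E$, $\hat G$ converges weakly to $G$. Hence $\liminf\hat{\mathcal I}\ge(\int\psi'dG)^2/\int\psi^2dG$. Now take the supremum over $\psi$. ∎

From here on we condition on $\mathcal F$ and assume that $\mathcal E$ occurs. The ranks $V_i$ are then independent. Put $\vartheta_j=\alpha(u_j)-\tilde\alpha(u_j)$ and $\mathbf e=(1,0,\dots,0)^T$.

**Lemma A.3.** *There are $\mathcal F$-measurable numbers $b_v$, not depending on the block, with the following property. For a nontraining observation $i$ in block $j$, we have $P(V_i\in v)=|v|+\tilde O(\rho)$. Given $V_i\in v$, its sign has mean $t_{iv}=\tilde O(\rho)$, and*
$$t_{iv}=x_i^T(b_v\mathbf e+d_v\vartheta_j)+\tilde O(\rho^2).$$

*Proof.* Let $\delta_i=m_i-x_i^T\tilde\alpha(U_i)$. By Lemma A.1(b), $\delta_i=\tilde O(\rho)$. Since $\tilde\alpha$ is constant on the block, (A.2) gives $\delta_i=x_i^T\vartheta_j+\tilde O(\rho^2)$.

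Put $B(w)=G_n\{q(w)\}-w$, with $B(0)=B(1)=0$. By Lemma A.1(c), $B(w)$ and $g_n\{q(w)\}-\gamma(w)$ are both $\tilde O(\rho)$. Taylor's formula yields
$$F_i(w):=P(V_i\le w)=G_n\{q(w)-\delta_i\}=w+B(w)-\delta_i\gamma(w)+\tilde O(\rho^2).$$
Since $\gamma\le\lambda$, the first claim follows. Next, $t_{iv}=|v|\Delta_vF_i/P(V_i\in v)$, and $1/|v|=\tilde O(1)$. With $b_v=\Delta_vB=\tilde O(\rho)$, we obtain $t_{iv}=b_v+d_v\delta_i+\tilde O(\rho^2)$. As $d_v=\tilde O(1)$, the remaining claims follow. ∎

**Lemma A.4.** *With conditional probability $1-O(1/n)$, inequality (2) holds for all $v$ and $j$.*

*Proof.* Let $M_j'$ be the nontraining part of $M_j$, so that $M_j'\succeq(1-2/\lambda)M_j$. By Lemma A.3 and Hoeffding's inequality, in every block,
$$\sum_{i\notin\mathcal T:\,V_i\in v}x_ix_i^T=|v|M_j'+\tilde O(\rho N_j+\sqrt{N_j}).$$
The upper left entry shows that this sum has at most $2|v|N_j$ terms.

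Only $\tilde O(1)$ cubes meet the retained covariates, so discarding incomplete groups changes the sum by $\tilde O(1)$. Replacing each $x_i$ by its group mean subtracts the within-group scatter matrix, whose norm is at most $2|v|N_jp/\lambda^2$. By (C3), it follows that $D_{vj}\succeq(1-C/\lambda)|v|M_j$. Finally, $C/\lambda\le\eta$ for large $n$. ∎

### Proof of Theorem 3.1

Lemma A.2 gives (5), because $(1-\eta)\kappa^2\to1$.

For (4), let $T^{(l)}$ collect the $T_{vj}$ with $v$ at level $l$. Let $Q_l$ be the product, over these $(v,j)$, of the laws
$$\mathrm N\big(b_v\mathbf e+d_v\vartheta_j,\ \{(1-\eta)\kappa^2|v|M_j\}^{-1}\big).$$
This product law is $\mathcal F$-measurable. Let $\mathcal G_l$ be generated by $\mathcal F$, the first $l$ binary digits of all the $V_i$, and $T^{(0)},\dots,T^{(l-1)}$.

The groups at level $l$ are disjoint and $\mathcal G_l$-measurable, and the matrices $D_{vj}$ at that level are $\mathcal G_l$-measurable too. The earlier outputs depend only on $\mathcal F$, the first $l$ digits, and independent draws. Given $\mathcal G_l$, the signs at level $l$ are therefore independent, with the means $t_{iv}$ of Lemma A.3.

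Apply Lemma 2.1 to a group $\Gamma$, for which $s=\tilde O(\rho^2)$. Using Lemma A.3 and $H^2\{\mathrm N(y,1),\mathrm N(y',1)\}\le(y-y')^2/4$, we get
$$H^2\Big\{\mathcal L(Z_\Gamma\mid\mathcal G_l),\ \mathrm N\big(\kappa\sqrt r\,\bar x_\Gamma^T(b_v\mathbf e+d_v\vartheta_j),\,1\big)\Big\}=\tilde O(\rho^4).$$
There are at most $n$ groups at level $l$. Since $H^2$ is subadditive over products and $d_{\rm TV}\le H$, the conditional joint law of the $Z_\Gamma$ is within $\tilde O(\sqrt n\rho^2)=\tilde O(1/\ell)$ of the product of these normal laws.

If the $Z_\Gamma$ had exactly that product law and (2) held throughout level $l$, then Step 3 would give $T^{(l)}$ exactly the law $Q_l$. Averaging over $\mathcal G_l$ and using Lemma A.4, we obtain
$$d_{\rm TV}\big\{\mathcal L(T^{(0)},\dots,T^{(l)}),\ \mathcal L(T^{(0)},\dots,T^{(l-1)})\otimes Q_l\big\}=\tilde O(1/\ell).$$
Summing over the $L=\tilde O(1)$ levels shows that the joint law of all the $T_{vj}$ is within $\tilde O(1/\ell)$ of $Q_0\otimes\cdots\otimes Q_{L-1}$.

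Under this product law, the identity $\hat{\mathcal I}=\sum|v|d_v^2$ shows that the $\hat\theta_j$ are independent, with
$$\hat\theta_j\sim\mathrm N\big(\alpha(u_j)+c\,\mathbf e,\ \hat\sigma^2M_j^{-1}\big),\qquad c=\hat{\mathcal I}^{-1}\sum_v|v|d_vb_v.$$
The constant $c$ is the same in every block. Define $m_i^\circ=x_i^T\alpha(u_j)$ for $i$ in block $j$. The stacked vector in Step 4 then has law $\mathrm N(m^\circ+c\mathbf 1,\hat\sigma^2\mathbf I)$, and $Y^*$ has law $\mathrm N(m^\circ-\bar m^\circ\mathbf 1,\hat\sigma^2\mathbf I)$.

The total variation distance between this law and the target is at most $\|m-m^\circ\|/\hat\sigma$. By (A.2) and $1/\hat\sigma\le\lambda$, this is $\tilde O(\sqrt n\rho^2)=\tilde O(1/\ell)$. This proves (4). ∎

Corollary 3.2 follows by integrating the loss against the two laws in (4).

### Proof of Theorem 3.3

By (4), we may assume that $Y^*$ has exactly the normal law given $\mathcal F$. Put $t_i=(U_i-u_0)/h$. For each bounded function $k$ with bounded support,
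$$(nh)^{-1}\sum_{i\in\mathcal S}k(t_i)x_ix_i^T\to f(u_0)\Omega(u_0)\int k$$
in probability. To see this, truncate $\|X_i\|$ at a constant, apply Chebyshev's inequality, and bound the rest by uniform integrability.

The local linear fit absorbs $\bar m$ into its intercept. Its Taylor remainder is $\frac12h^2t_i^2x_i^T\alpha''(u_0)+o(h^2)\|x_i\|$. Apply the preceding limit with $k(t)=t^jK(t)$ and $k(t)=t^jK^2(t)$, and use the symmetry of $K$. The lower right block of $\Omega^{-1}(u_0)$ is $\Sigma^{-1}(u_0)$. Hence $\hat a(u_0)$ is conditionally normal, with mean $a(u_0)+\mu_2h^2a''(u_0)/2+o_p(h^2)$ and covariance
$$\frac{\hat\sigma^2\nu_0}{nhf(u_0)}\{\Sigma^{-1}(u_0)+o_p(1)\}.$$
The result follows from (5). ∎

### Proof of Theorem 3.4

In the lower bounds, all coefficient functions vanish outside $[0,1]$.

(a) If $\sigma^2>1/\mathcal I(G)$, add independent normal noise of variance $(\sigma^2-\hat\sigma^2)_+$ to each entry of $Y^*$, and apply Theorem 3.1.

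Now let $\sigma^2<1/\mathcal I(G)$. Choose a nonconstant Lipschitz function $w$ on $[0,1]$ with $\int_0^1wf=0$, and put $\upsilon=\int_0^1w^2f$. Compare $\alpha=0$ with $\alpha=n^{-1/2}w\,\mathbf e$. Both belong to $\mathcal H(\beta,A)$ for large $n$.

The bound $H^2\{G,G(\cdot-\delta)\}\le\mathcal I(G)\delta^2/4$ shows that the Hellinger affinity of the two data laws is at least
$$\{1-\mathcal I(G)\upsilon/(8n)\}^n\to e^{-\mathcal I(G)\upsilon/8}.$$
Under (3), the affinity is $E\exp\{-\|m-\bar m\mathbf 1\|^2/(8\sigma^2)\}$, which tends to the strictly smaller value $e^{-\upsilon/(8\sigma^2)}$. A randomized map cannot decrease affinity, and affinity is uniformly continuous in total variation. Thus $\sigma^2$ is not attainable.

(b) It suffices to take $\beta=1/2$, which gives the smallest class. Divide $[0,1]$ into $n$ equal cells. Let $\chi_k$ be the continuous function that vanishes outside cell $k$, equals 1 on its middle third, and is linear on the other two thirds. Put $t=A/(3\sqrt n)$, $a=0$, and $a_0=t\sum_k\varsigma_k\chi_k$, where the $\varsigma_k$ are independent fair signs. Then
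$$|a_0(u)-a_0(u')|\le\min(3nt|u-u'|,\,2t)\le A|u-u'|^{1/2}.$$

Call a cell *single* if it contains exactly one of the $U_i$, and that observation is retained and lies in the middle third. At least half of the cells have probability at most $2/n$. By (C3′), each of these is single with probability bounded away from zero. Changing one observation changes the number of single cells by at most two. By the bounded differences inequality, there are at least $c_1n$ single cells with probability tending to one, for some $c_1>0$.

For a single cell $k$ containing observation $i$, put $\psi_k=\operatorname{sgn}(Y_i^*)1(|Y_i^*|\ge2\sigma^2)$. Summing over single cells, define
$$D=\sum\psi_k^2,\qquad T=\sum\varsigma_k\psi_k,\qquad\mathcal A=\{D\ge c_2n,\ T>tD\}.$$

First suppose that $Y^*$ follows (3). If $n_k$ is the number of retained observations in cell $k$, then $N\,E(\bar m^2\mid\text{design})\le t^2\max_kn_k$. This tends to zero in probability because $U$ has a density. So we may drop $\bar m$ at a cost of $o(1)$ in total variation.

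For small enough $c_2>0$, we then have $D\ge c_2n$ with probability tending to one. Given the design and $Y^*$, the $\varsigma_k$ are independent. Whenever $\psi_k\ne0$, the sign $\varsigma_k\psi_k$ has conditional mean $\tanh(t|Y_i^*|/\sigma^2)\ge\tanh2t$. The Berry–Esseen theorem gives
$$\liminf P(\mathcal A)\ge\Phi(A\sqrt{c_2}/3)>1/2.$$

Now let $Y^*$ be produced by any randomized map from data with Laplace errors. Given the data and the randomization, the $\varsigma_k$ are again independent. In a single cell, the log likelihood ratio for $\varsigma_k$ is $|Y_i+t|-|Y_i-t|\in[-2t,2t]$. The conditional mean of $\varsigma_k$ is therefore at most $\tanh t\le t$ in absolute value. The Berry–Esseen theorem now gives $\limsup P(\mathcal A)\le1/2$.

If $\sigma^2$ were attainable, these two probabilities would differ by $o(1)$, which is a contradiction. ∎

## REFERENCES

Bretagnolle, J., and Massart, P. (1989), "Hungarian Constructions From the Nonasymptotic Viewpoint," *The Annals of Probability*, 17, 239–256.

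Brown, L. D., Cai, T. T., and Zhou, H. H. (2008), "Robust Nonparametric Estimation via Wavelet Median Regression," *The Annals of Statistics*, 36, 2055–2084.

Brown, L. D., Carter, A. V., Low, M. G., and Zhang, C.-H. (2004), "Equivalence Theory for Density Estimation, Poisson Processes and Gaussian White Noise With Drift," *The Annals of Statistics*, 32, 2074–2097.

Brown, L. D., and Low, M. G. (1996), "Asymptotic Equivalence of Nonparametric Regression and White Noise," *The Annals of Statistics*, 24, 2384–2398.

Brown, L. D., and Zhang, C.-H. (1998), "Asymptotic Nonequivalence of Nonparametric Experiments When the Smoothness Index Is 1/2," *The Annals of Statistics*, 26, 279–287.

Cai, T. T., and Zhou, H. H. (2009), "Asymptotic Equivalence and Adaptive Estimation for Robust Nonparametric Regression," *The Annals of Statistics*, 37, 3204–3235.

Carter, A. V. (2002), "Deficiency Distance Between Multinomial and Multivariate Normal Experiments," *The Annals of Statistics*, 30, 708–730.

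Chen, Y., Wang, Q., and Yao, W. (2015), "Adaptive Estimation for Varying Coefficient Models," *Journal of Multivariate Analysis*, 137, 17–31.

Grama, I., and Nussbaum, M. (2002), "Asymptotic Equivalence for Nonparametric Regression," *Mathematical Methods of Statistics*, 11, 1–36.

Hájek, J. (1962), "Asymptotically Most Powerful Rank-Order Tests," *The Annals of Mathematical Statistics*, 33, 1124–1147.

Hastie, T. J., and Tibshirani, R. J. (1993), "Varying-Coefficient Models," *Journal of the Royal Statistical Society, Ser. B*, 55, 757–796.

Huber, P. J. (1981), *Robust Statistics*, New York: Wiley.

Linton, O., and Xiao, Z. (2007), "A Nonparametric Regression Estimator That Adapts to Error Distribution of Unknown Form," *Econometric Theory*, 23, 371–413.

Lou, M., Bresler, G., and Pananjady, A. (2024), "Computationally Efficient Reductions Between Some Statistical Models," arXiv:2402.07717.

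Nussbaum, M. (1996), "Asymptotic Equivalence of Density Estimation and Gaussian White Noise," *The Annals of Statistics*, 24, 2399–2430.

Strassen, V. (1965), "The Existence of Probability Measures With Given Marginals," *The Annals of Mathematical Statistics*, 36, 423–439.

Torgersen, E. (1991), *Comparison of Statistical Experiments*, Cambridge: Cambridge University Press.

Tu, J., Wu, S., Zhang, Y., and Zhou, W.-X. (2026), "Generalized Rank Regression," arXiv:2605.23318.

Wang, L., Kai, B., and Li, R. (2009), "Local Rank Inference for Varying Coefficient Models," *Journal of the American Statistical Association*, 104, 1631–1645.

Young, E. H., Shah, R. D., and Samworth, R. J. (2026), "Outrigger Local Polynomial Regression," arXiv:2603.11282.
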